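# Violation-Free Sample-and-Hold Safety and the Controllability Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set that feedback keeps safe in continuous time need not remain safe under sampling, however fast. This paper studies when sampling costs no safety at all. We consider smooth control-affine systems with exact models and measurements, compact safe sets with smooth boundary, and holds that output polynomials of degree at most $r$. For a globally feedback linearizable system with controllability index $\nu$, we obtain a complete classification. If $r\ge\nu-1$, every such set with a smooth safeguarding controller can be kept exactly invariant by periodic sampling. If $r=\nu-2$, this is always possible with self-triggered sampling at a bounded average rate, but for some sets it is impossible with a uniform minimum inter-event time. If $r\le\nu-3$, some sets cannot be kept invariant by any choice of sampling instants. The controllers are explicit up to constants, stay arbitrarily close to the nominal one, and allow $\mathcal L_gh$ to vanish on the boundary. They extend to general systems under a rank condition.

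## I. Introduction

Barrier functions certify that a feedback controller keeps a system inside a safe set $\{h\ge0\}$ [2]. The certificate refers to continuous feedback, whereas a digital controller reads the state at isolated instants and must commit to an input until the next reading. It is therefore important to know which safe sets survive digital implementation unchanged.

Much of the literature changes the set. Practical safety [4] tolerates violations that vanish with the sampling period, and the conditions in [5] give up a margin that is linear or quadratic in the period. More recent designs [6], [7] enforce a modified barrier inequality at each sample. They guarantee safety while that inequality is feasible, which does not follow from continuous-time safety alone.

The closest work to ours is by Bahati, Ong and Ames [1]. They add a multiple of $\mathcal L_gh^\top$ to the nominal controller, as in Input-to-State Safety [8], and prove that a fast zero-order hold then keeps the original set invariant. Their key assumption is that $\mathcal L_gh$ is bounded away from zero on the boundary. For an underactuated system with constant input matrix, this fails on every compact set with smooth boundary: consider a point that maximizes a linear function annihilating the input directions (cf. [9]). Event-triggered designs have a similar restriction. Their minimum inter-event times rest either on the same assumption [1] or on a strict barrier inequality, which is obtained in general by enlarging the set [10].

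The main contribution of this paper is to replace these assumptions on the set by a property of the plant, and to identify the order of hold that this property requires. Consider a smooth, globally feedback linearizable system with controllability index $\nu$. The table states whether *every* compact smooth set with a smooth safeguarding controller can be kept exactly invariant (Theorem 5).

| Order of hold | Periodic sampling | State-dependent sampling |
|---|---|---|
| $r\ge\nu-1$ | yes | yes |
| $r=\nu-2$ | no | yes, at a bounded average rate |
| $r\le\nu-3$ | no | no |

For these systems, triggering is thus worth exactly one order of hold. The positive results (Theorems 1 and 2) apply to general systems under a rank condition, and need only a Lipschitz nominal controller when $\nu\le2$. The negative results (Theorems 3 and 4) cover all controllers, with no bound on the input, and concern initial states on the boundary. Theorem 3 replaces linearizability by smooth stabilizability and rank conditions at one state.

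Several classical ideas enter the proofs. The rank condition combines the controllability test of Silverman and Meadows [12] with the drift direction, as in the damping method of Jurdjevic and Quinn [11]. Lemma 2 adapts Glaeser's inequality [13]. Spending an accumulated reserve to lengthen a hold is in the spirit of [14]. The lower bounds use the mechanism behind Kelley's test for singular extremals [15].

*Notation.* We write $|\cdot|$ for the Euclidean norm, $h'$ for the gradient as a row, and $\mathcal L$ for Lie derivatives. Smooth means $C^\infty$. For signals, $\langle a,b\rangle_t=\int_0^ta^\top b\,ds$ and $\|a\|_t^2=\langle a,a\rangle_t$. Positive constants $c,C$ may change between lines. They depend only on the data and on parameters that have already been fixed. For a vector polynomial $\pi(s)=\sum_{j\le r}a_js^j$, rescaling to $[0,1]$ and equivalence of norms give

$$\|\pi\|_t\ge c\max_j|a_j|t^{j+1/2},\qquad \int_0^t|\pi|\le C\max_{s\le t}\Big|\int_0^s\pi\Big|.\tag{1}$$

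## II. Safety in Continuous Time and Under Sampling

This section introduces the safe sets, the holds, and the index that relates them. Throughout, the system is

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{2}$$

with $f$ and $g$ smooth.

**Definition 1** *(Regular Set and Safeguarding Controller).* A nonempty compact set $\mathcal C=\{h\ge0\}$ is *regular* if $h$ is smooth and $h'\ne0$ wherever $h=0$. A locally Lipschitz $k:\mathbb R^n\to\mathbb R^m$ *safeguards* $\mathcal C$ if $F=f+gk$ satisfies $\mathcal L_Fh\ge0$ on $\partial\mathcal C$. •

By Nagumo's theorem [3], $k$ safeguards $\mathcal C$ exactly when $\mathcal C$ is forward invariant for $\dot x=F(x)$. The usual barrier condition $\mathcal L_Fh\ge-\alpha(h)$ is sufficient.

**Definition 2** *(Hold of Order $r$).* For each initial state, a *hold of order $r$* produces instants $0=t_0<t_1<\cdots\to\infty$ and an input that is a polynomial in time of degree at most $r$ on each $[t_i,t_{i+1})$. It *keeps $\mathcal C$ safe* if $x(0)\in\mathcal C$ implies $x(t)\in\mathcal C$ for all $t\ge0$. It has a *minimum inter-event time* if $t_{i+1}-t_i$ has a positive lower bound, uniform in $i$ and in $x(0)\in\mathcal C$. •

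Our designs compute the polynomial and the next instant from the model and the single sample $x_i=x(t_i)$. Our lower bounds allow them to be chosen in any way.

Next, we measure how quickly the input reaches every direction. Along a trajectory of (2), let

$$A=\partial_x(f+gu),\qquad B_0=g,\qquad B_{j+1}=\dot B_j-AB_j,\qquad R_j=[\,f,B_0,\dots,B_{j-1}\,].$$

The matrix $B_j$ is a smooth function of $x,u,\dots,u^{(j-1)}$.

**Definition 3** *(Index).* The index $\operatorname{ind}(x)$ is the least $j\ge1$ such that $R_j$ has rank $n$ at $x$ for all values of the input and its derivatives. It is infinite if there is no such $j$. •

**Lemma 1** *(Invariance of the Index).* Fix $j\ge1$, a trajectory with smooth input, and a row solution of $\dot p=-pA$. Then $p(0)R_j=0$ at time zero if and only if

$$p(0)f(x(0))=0,\qquad p(t)g(x(t))=O(t^j).\tag{3}$$

This property of the trajectory and $p(0)$ is preserved by coordinate changes and by smooth feedback $v=\Gamma(x)(u-k_0(x))$ with $\Gamma$ invertible. Hence so is the index. When (3) holds, such a feedback changes the adjoint solution by $O(t^{j+1})$.

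*Proof.* The first claim follows from $\frac d{dt}(pB_i)=pB_{i+1}$. Under coordinate changes, $p$ transforms as a covector, so (3) is unaffected. Feedback replaces $f,g,A$ by $f+gk_0$, $g\Gamma^{-1}$ and $A+gQ$ for some matrix $Q(t)$. The new adjoint $\tilde p$ with $\tilde p(0)=p(0)$ satisfies

$$\tfrac d{dt}(\tilde p-p)=-(\tilde p-p)(A+gQ)-pgQ.$$

Thus (3) gives $\tilde p-p=O(t^{j+1})$, and (3) holds for the new system. The inverse feedback has the same form, which gives the converse. ∎

We call (2) *globally feedback linearizable* if such a feedback and a diffeomorphism of $\mathbb R^n$ turn it into a controllable system $\dot z=Sz+Bv$ with $\operatorname{rank}B=m$. Its *controllability index* is the least $\nu$ with $\operatorname{rank}[B,SB,\dots,S^{\nu-1}B]=n$. Lemma 1 then gives $\operatorname{ind}(x)\le\nu$ for all $x$.

## III. Control Authority of Higher Order

In this section and the next, we fix a regular set $\mathcal C$, a safeguarding controller $k$, and an integer $\nu\ge1$. We put $l=\max\{\nu-2,0\}$.

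**Assumption 1** *(Authority of Order $\nu$).* The controller $k$ and its derivatives up to order $l$ are locally Lipschitz. Moreover, $h'R_\nu\ne0$ on $\partial\mathcal C$, where $R_\nu$ is evaluated at $u^{(j)}=\mathcal L_F^jk(x)$. •

The condition $\mathcal L_gh\neq0$ of [1] implies this assumption with $\nu=1$. More importantly, if $\operatorname{ind}\le\nu$ everywhere, then $h'R_\nu\ne0$ holds for *every* regular set.

Write $y=\mathcal L_gh^\top$ and $\varphi(x,u)=\mathcal L_fh(x)+y(x)^\top u$. Given $x_0\in\mathcal C$, let $\bar x$ be the solution of $\dot x=F(x)$ from $x_0$. It remains in $\mathcal C$. A bar denotes evaluation along this solution, and $H(t)=h(\bar x(t))$. All estimates below are uniform in $x_0\in\mathcal C$.

### A. Effect of an Input Perturbation

We first show that the barrier inequality constrains its own gradient.

**Lemma 2** *(Gradient Bound).* There is $\lambda>0$ such that $\sigma=\mathcal L_Fh+\lambda h$ satisfies $\sigma\ge h$ on $\mathcal C$. There are also continuous functions $\mu,\zeta$ on $\mathcal C$ with

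$$\partial_x\varphi(x,k(x))=\mu h'+\zeta,\qquad|\zeta|\le C(\sqrt\sigma+|y|),$$

where the derivative is taken with the input held fixed.

*Proof.* On the closed unit neighborhood of $\mathcal C$, regularity gives $\operatorname{dist}(x,\partial\mathcal C)\le C|h(x)|$. The function $\mathcal L_Fh$ is Lipschitz there and nonnegative on $\partial\mathcal C$. Hence $\mathcal L_Fh\ge-\lambda_0|h|$ for some $\lambda_0>0$. Take $\lambda=\lambda_0+1$.

Fix $x\in\mathcal C$ and put $\xi=\partial_x\varphi(x,k(x))$. If $|d|\le1$ and $h'(x)d=0$, then $|h(x+d)|\le h(x)+C|d|^2$. Therefore

$$\begin{aligned}\varphi(x+d,k(x))&=\mathcal L_Fh(x+d)-y(x+d)^\top\big(k(x+d)-k(x)\big)\\&\ge-\lambda h(x)-C|y(x)||d|-C|d|^2.\end{aligned}$$

Expanding the left side gives $-\xi d\le\sigma+C|y||d|+C|d|^2$. The component $\xi_\perp$ of $\xi$ orthogonal to $h'$ thus satisfies

$$|\xi_\perp|\le\inf_{0<\delta\le1}\big(\sigma/\delta+C|y|+C\delta\big)\le C(\sqrt\sigma+|y|).$$

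Set $\mu=\xi h'^\top/(|h'|^2+h)$ and $\zeta=\xi-\mu h'$. The denominator is positive on $\mathcal C$, and $|\zeta-\xi_\perp|\le Ch\le C\sqrt\sigma$. ∎

Since $\dot H=\bar\sigma-\lambda H$, we obtain for $t\le1$

$$H(t)\ge c\Big(h(x_0)+\int_0^t\bar\sigma\Big),\qquad\|\bar\zeta\|_t\le C\big(\sqrt{H(t)}+\|\bar y\|_t\big).\tag{4}$$

**Lemma 3** *(Integral Barrier Inequality).* There is $\bar t\in(0,1]$ with the following property. Let $t\le\bar t$, and let $x$ solve (2) from $x_0$ with $u=\bar k+w$, where $w$ is continuous and $|w|\le1$ on $[0,t]$. Then $|x(t)-\bar x(t)|\le C\int_0^t|w|$ and

$$h(x(t))\ge\tfrac12H(t)+\langle\bar y,w\rangle_t-Ct\|w\|_t\big(\|\bar y\|_t+\|w\|_t\big).\tag{5}$$

If in addition $\kappa>0$ and $(1+\kappa)t\le\bar t$, then

$$h(x(t))\ge\tfrac12H(t)+\tfrac\kappa4\|\bar y\|_t^2-\tfrac1\kappa\|w-\kappa\bar y\|_t^2.\tag{6}$$

*Proof.* For small $\bar t$, the solution stays in the unit neighborhood of $\mathcal C$. Gronwall's inequality gives the bound on $d=x-\bar x$. In particular, $|d|\le C\sqrt t\|w\|_t$ on $[0,t]$.

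Let $\Delta=h(x)-H$, so that $h'(\bar x)d=\Delta+O(|d|^2)$. By Lemma 2,

$$\begin{aligned}\dot\Delta&=y(x)^\top w+\varphi(x,\bar k)-\varphi(\bar x,\bar k)\\&=\bar y^\top w+\bar\mu\Delta+\bar\zeta d+O(|d||w|+|d|^2).\end{aligned}$$

The integrating factor is $1+O(t)$. The Cauchy–Schwarz inequality and (4) give

$$\Delta(t)\ge\langle\bar y,w\rangle_t-Ct\|w\|_t\big(\|\bar y\|_t+\|w\|_t+\sqrt{H(t)}\big).$$

Young's inequality bounds the term containing $\sqrt H$ by $\frac12H+Ct^2\|w\|_t^2$, which proves (5).

For (6), put $e=w-\kappa\bar y$ and $J=\kappa\|\bar y\|_t^2+\|e\|_t^2/\kappa$. Then

$$\langle\bar y,w\rangle_t\ge\tfrac\kappa2\|\bar y\|_t^2-\tfrac1{2\kappa}\|e\|_t^2,\qquad\|w\|_t(\|\bar y\|_t+\|w\|_t)\le2(1+\kappa)J.$$

After decreasing $\bar t$, the last term of (5) has magnitude at most $J/4$, and (6) follows. ∎

Unlike a pointwise barrier condition, this lemma allows $h$ to lose during one part of a hold what it gained earlier in the same hold.

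### B. A Lower Bound on Authority

The signal $\bar y$ may vanish at some instants. The next lemma shows that it cannot remain too small unless the nominal trajectory already provides a margin.

**Lemma 4** *(Authority or Margin).* Under Assumption 1, and after decreasing $\bar t$, all $t\le\bar t$ satisfy

$$\|\bar y\|_t^2+H(t)\ge ct^{2\nu-1}.\tag{7}$$

If $\nu\ge2$, they also satisfy

$$\|\bar y\|_t^2+t^2H(t)\ge ct^{2\nu-1}.\tag{8}$$

*Proof.* The continuous function $\sigma+\max_{j<\nu}|h'B_j|$ is positive on $\mathcal C$. In the interior, this follows from $\sigma\ge h$. At a boundary point where all these $h'B_j$ vanish, Assumption 1 gives $\sigma=h'f\ne0$. Let $2c_0$ be the minimum of the function.

If $\sigma(x_0)\ge c_0$, then (4) gives $H(t)\ge ct$ for small $t$, and both claims follow.

Otherwise, $\max_{j<\nu}|h'B_j|\ge c_0$ at $x_0$. Let $p$ solve $\dot p=-pA$ along $(\bar x,\bar k)$, with $p(0)=h'(x_0)$. Since $pB_{\nu-1}$ is Lipschitz in time,

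$$p(s)g(\bar x(s))=\sum_{j<\nu}(h'B_j)(x_0)\frac{s^j}{j!}+O(s^\nu).$$

By (1), $\|p\bar g\|_t\ge ct^{\nu-1/2}$ for small $t$.

Now let $P=h'(\bar x)$. The identity $\partial_x\varphi=(f+gu)^\top h''+h'A$ and Lemma 2 give

$$\dot P=-PA+\bar\mu P+\bar\zeta.$$

Hence $P(s)=e^{\int_0^s\bar\mu}p(s)+O(\sqrt t\|\bar\zeta\|_t)$ for $s\le t$. Since $P\bar g=\bar y^\top$, we conclude from (4) that

$$ct^{\nu-1/2}\le\|p\bar g\|_t\le C\big(\|\bar y\|_t+t\|\bar\zeta\|_t\big)\le C\big(\|\bar y\|_t+t\sqrt{H(t)}\big).$$

This proves both claims. ∎

## IV. Violation-Free Safety with Polynomial Holds

Both designs use Taylor polynomials of the nominal signals. Define

$$K(x,s)=\sum_{j=0}^{l}\mathcal L_F^jk(x)\frac{s^j}{j!},\qquad y_j=\frac{\mathcal L_F^jy}{j!},\qquad Y_r(x,s)=\sum_{j=0}^ry_j(x)s^j.$$

Under Assumption 1, the functions $y_0,\dots,y_{l+1}$ are locally Lipschitz, and

$$\bar k(s)=K(x_0,s)+O(s^{l+1}),\qquad\bar y(s)=Y_r(x_0,s)+O(s^{r+1})\quad(r\le l+1).\tag{9}$$

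### A. Time-Triggered Safety

Our first design extrapolates a saturated version of the adjustment in [1]:

$$u(t_i+s)=K(x_i,s)+\frac{\gamma}{\varepsilon+|y(x_i)|}\,Y_{\nu-1}(x_i,s).\tag{10}$$

**Theorem 1** *(Safety with a Hold of Order $\nu-1$).* Let $k$ safeguard a regular set $\mathcal C$, and let Assumption 1 hold. For each $\gamma\in(0,\frac12]$, there are $\varepsilon,T>0$ such that (10) keeps $\mathcal C$ safe for every sampling sequence with $t_{i+1}-t_i\le T$. Moreover, $h(x(t))>0$ and $|u(t)-k(x(t))|\le2\gamma$ for all $t>0$.

*Proof.* By induction, it suffices to consider one hold from $x_0\in\mathcal C$ and a time $0<t\le T$. Put

$$\kappa=\frac\gamma{\varepsilon+|y(x_0)|},\qquad w=u-\bar k,\qquad e=w-\kappa\bar y.$$

By (9), $|w(s)|\le\gamma+C(1+\kappa)s$ and $|e(s)|\le C(s^{l+1}+\kappa s^\nu)$. For any given $\varepsilon$, a small $T$ ensures $(1+\kappa)T\le\bar t$ and $|w|\le1$. By the bound on $x-\bar x$ in Lemma 3, it also ensures $|u-k(x)|\le2\gamma$. For such $T$, we have $\|e\|_t^2\le Ct^{2\nu-1}$, with $C$ independent of $\varepsilon$.

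Suppose $|y(x_0)|\le\varepsilon$, so that $\kappa\ge\gamma/(2\varepsilon)$. For $\varepsilon\le\gamma/4$, inequalities (6) and (7) give

$$h(x(t))\ge(c-C\varepsilon/\gamma)\,t^{2\nu-1}.$$

Fix $\varepsilon$ so that the coefficient is positive.

Suppose instead that $|y(x_0)|>\varepsilon$. Then $\kappa$ lies between two positive constants, and $\|e\|_t^2\le Ct^3$. For small $T$, we also have $\|\bar y\|_t^2\ge\varepsilon^2t/4$. Thus (6) gives $h(x(t))\ge ct-Ct^3$, which is positive after a final decrease of $T$. ∎

Since $\gamma$ is arbitrary, the design can respect any input constraint whose interior contains $k(\mathcal C)$.

### B. Self-Triggered Safety

We now let the state determine the sampling instants, and lower the order of the hold by one. Let $\nu\ge2$ and $r=\nu-2$, and define

$$\rho(x)=\max_{0\le j\le r}|y_j(x)|^{1/(r+1-j)}.$$

The controller has two modes. If $h(x_i)\ge\beta\rho(x_i)^{2r+2}$, it applies

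$$u(t_i+s)=K(x_i,s)+\varepsilon\,y_{r+1}(x_i)s^r,\qquad t_{i+1}=t_i+T.\tag{11}$$

Otherwise $\rho(x_i)>0$, and it applies

$$u(t_i+s)=K(x_i,s)+\frac b{\rho(x_i)}Y_r(x_i,s),\qquad t_{i+1}=t_i+\min\{T,\theta\rho(x_i)\}.\tag{12}$$

Mode (12) builds a reserve in $h$ before the authority is lost. Mode (11) spends the reserve to pass through the zeros of $\mathcal L_gh$.

**Theorem 2** *(Safety with a Hold of Order $\nu-2$).* Let $k$ safeguard a regular set $\mathcal C$, and let Assumption 1 hold with $\nu\ge2$. For each $\gamma\in(0,\frac12]$, there are $b,\theta,\beta,\varepsilon,T>0$ such that (11)–(12) keeps $\mathcal C$ safe and

$$t_{i+2}-t_i\ge T\quad\text{for all }i.$$

Moreover, $h(x(t))>0$ and $|u(t)-k(x(t))|\le2\gamma$ for all $t>0$.

*Proof.* Consider one hold from $x_0\in\mathcal C$. Write $\rho=\rho(x_0)$, $\eta=y_{r+1}(x_0)$ and $w=u-\bar k$. Both $\rho$ and $\eta$ are bounded on $\mathcal C$, and

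$$|Y_r(x_0,s)|\le\sum_{j\le r}\rho^{r+1-j}s^j.\tag{13}$$

We choose the parameters in the order $b,\theta,\beta,\varepsilon,T$, all at most one. Fix $b$ so that $b(r+1)\rho^r\le\gamma$ on $\mathcal C$. By (9) and (13), both modes then satisfy $|w|\le1$ and $|u-k(x)|\le2\gamma$ once $\varepsilon$ and $T$ are small.

*Step 1: mode (12) is safe.* Let $\kappa=b/\rho$ and $0<t\le\min\{T,\theta\rho\}$. For small $\theta$ and $T$, we have $(1+\kappa)t\le\bar t$. Some $j\le r$ has $|y_j(x_0)|=\rho^{r+1-j}$. Since $t\le\theta\rho\le\rho$, (1) and (9) give

$$\|\bar y\|_t\ge(c-C\theta)\rho\,t^{r+1/2}.$$

The gain $\kappa$ is bounded below, so (9) also gives $|w-\kappa\bar y|\le C\kappa s^{r+1}$. Hence

$$\|w-\kappa\bar y\|_t\le C\kappa\theta\rho\,t^{r+1/2}.$$

Fix $\theta$ small. Then (6) yields

$$h(x(t))\ge c\rho\,t^{2r+1}>0.\tag{14}$$

*Step 2: a short hold is followed by a full one.* A hold shorter than $T$ uses mode (12) and ends at $t=\theta\rho$. By (14), $h(x(t))\ge c\rho^{2r+2}$. During this hold $|w|\le C\rho^r$, so $|x(t)-\bar x(t)|\le C\rho^{r+1}$. For $j\le r$, Taylor's theorem gives

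$$y_j(\bar x(t))=\sum_{i=j}^r\binom ijy_i(x_0)t^{i-j}+O(t^{r+1-j})=O(\rho^{r+1-j}).$$

Each $y_j$ is Lipschitz, so $\rho(x(t))\le C\rho$. We can therefore fix $\beta>0$, independently of $\varepsilon$ and $T$, such that $h(x(t))\ge\beta\rho(x(t))^{2r+2}$. The next hold uses mode (11), which proves $t_{i+2}-t_i\ge T$.

*Step 3: mode (11) is safe.* Take $T\le\varepsilon^2$ and $0<t\le T$. Here $w(s)=\varepsilon\eta s^r+O(s^{r+1})$. We distinguish two cases using a constant $\delta\in(0,1]$.

First suppose $\rho\le\delta t$. By (9) and (13), for $s\le t$,

$$\bar y(s)=\eta s^{r+1}+O\big((\delta+t)t^{r+1}\big).$$

Substitution in (8) shows that $|\eta|^2+H(t)/t^{2r+1}\ge c$ when $\delta$ and $T$ are small. Substitution in (5), together with $\varepsilon t\le1$ and $t\le\varepsilon^2$, then gives

$$\begin{aligned}h(x(t))&\ge\tfrac12H(t)+\frac{\varepsilon|\eta|^2t^{2r+2}}{2r+2}-C(\varepsilon\delta+\varepsilon^2+t)t^{2r+2}\\&\ge\varepsilon(c-C\delta-C\varepsilon)\,t^{2r+2}.\end{aligned}$$

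Fix $\delta$ small. The last expression is then positive for all small $\varepsilon$.

Now suppose $\rho>\delta t$. Then $t\le C\rho$, and on $[0,t]$ we have $|\bar y|\le C\rho^{r+1}$ and $|w|\le C\varepsilon\rho^r$. By (4) and the condition for mode (11), $H(t)\ge c\rho^{2r+2}$. Thus (5) gives

$$h(x(t))\ge(c-C\varepsilon)\rho^{2r+2},$$

which is positive for small $\varepsilon$. Induction over the holds completes the proof. ∎

There are at most two updates in any half-open time interval of length $T$, so Zeno behavior is excluded. A single hold may still be arbitrarily short. The next section shows that this cannot be avoided in general.

## V. Lower Bounds on the Order of the Hold

### A. Stabilizable Systems

Our first obstructions are thin tubes of nominal trajectories. The following assumption is used only to complete such a tube to a compact safe set.

**Assumption 2** *(Stabilizability).* Some smooth feedback $k_0$ gives (2) a globally asymptotically stable equilibrium. •

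**Lemma 5** *(Safe Sets Containing a Thin Tube).* Let Assumption 2 hold, let $f(x_*)\notin\operatorname{im}g(x_*)$, and let $k_1$ be a smooth feedback defined near $x_*$. There exist a smooth $k$ equal to $k_1$ near $x_*$, and coordinates $(\tau,z)\in\mathbb R\times\mathbb R^{n-1}$ centered at $x_*$, such that:

1. $F=f+gk$ equals $\partial/\partial\tau$ in these coordinates.
2. For each row $p\ne0$ and all large $M$, the controller $k$ safeguards a regular set that equals $\{pz\ge M|z|^2\}$ in a fixed neighborhood of $x_*$.

*Proof.* By the converse Lyapunov theorem [16], there is a smooth, proper $V$, positive definite about the equilibrium, whose derivative along $f+gk_0$ is negative elsewhere. The point $x_*$ is not the equilibrium. Choose a sublevel set $\mathcal D$ of $V$, at a positive level, that excludes $x_*$.

Let $k=\chi k_1+(1-\chi)k_0$, where the cutoff $\chi\in[0,1]$ equals one near $x_*$ and is supported in the ball of radius $\delta$ about $x_*$. Choose a row $p_*$ with $p_*f(x_*)=1$ and $p_*g(x_*)=0$. On a fixed ball about $x_*$ disjoint from $\mathcal D$, we have $p_*F\ge\frac12$ and $|F|\le C$, uniformly in $\delta$.

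The trajectory from $x_*$ stays in this fixed ball up to a time $t_*$ independent of $\delta$, and it is outside the $\delta$-ball for $C\delta<t\le t_*$. Hence $V(x(t_*))\le V(x_*)+C\delta-ct_*$. For small $\delta$, this is below the minimum of $V$ on the $\delta$-ball. The trajectory therefore never returns to that ball, and it reaches $\partial\mathcal D$ at some time $L>0$.

Take coordinates $z$ on $\partial\mathcal D$, centered at the entry point and ranging over a small ball $Z$. Assign $(\tau,z)$ to the point reached from $z$ by following $F$ for time $\tau-L$. Since $F$ points strictly inward on $\partial\mathcal D$, each orbit crosses it at most once, and transversally. For small $a\in(0,L)$ and small $Z$, we obtain a chart on $(-3a,L+a)\times Z$. In this chart $F=\partial/\partial\tau$, $x_*=(0,0)$ and $\mathcal D=\{\tau\ge L\}$.

Choose smooth functions $\phi$ and $\omega$ as follows:

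- $\phi=-1$ on $[-a,a]$ and $\phi'>0$ elsewhere, with $\phi(-2a)=-3$ and $\phi(L)=0$.
- $\omega:\mathbb R\to[0,2]$ is nondecreasing and vanishes on $(-\infty,-1]$, with $\omega(0)=1$ and $\omega'(0)>0$.

For large $M$, the function $\psi(z)=\omega(pz-M|z|^2)$ has compact support in $Z$. Define

$$\mathcal C=\mathcal D\cup\{(\tau,z):\phi(\tau)+\psi(z)\ge0\}.$$

This set equals $\{\phi+\psi\ge0\}$ in the chart, and equals $\mathcal D$ outside the compact set $[-2a,L]\times\operatorname{supp}\psi$. At a zero of $\phi+\psi$ with $\phi'=0$, we have $pz=M|z|^2$ and hence $\psi'\ne0$. Thus $\mathcal C$ is a compact domain with smooth boundary, and so is regular. It is safeguarded because $\mathcal L_F(\phi+\psi)=\phi'\ge0$ and $F$ points inward on $\partial\mathcal D$. For $|\tau|<a$, it is the required tube. ∎

**Theorem 3** *(Obstructions for Stabilizable Systems).* Let Assumption 2 hold, and suppose $[f,g]$ has rank $m+1$ at $x_*$.

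(a) If $\operatorname{ind}(x_*)\ge r+3$, there is a regular set $\mathcal C\ni x_*$ with a smooth safeguarding controller such that, from $x_*$, every polynomial input of degree at most $r$ gives $x(t)\notin\mathcal C$ for all small $t>0$.

(b) If $\operatorname{ind}(x_*)\ge2$, there is a regular set with a smooth safeguarding controller that no zero-order hold with a minimum inter-event time keeps safe.

*Proof.* (a) There are a row $p\ne0$ and values $u,\dots,u^{(r)}$ such that $pR_{r+2}=0$ at $x_*$. Choose a smooth input $u_*$ with these derivatives at zero and with $u_*^{(r+1)}(0)\ne0$. Its trajectory through $x_*$ has nonzero velocity. Hence some smooth feedback $k_1$ reproduces $u_*$ along that trajectory for small $|t|$.

Apply Lemma 5. With $v=u-k(x)$, the system becomes

$$\dot\tau=1+G_0(\tau,z)v,\qquad\dot z=G(\tau,z)v,$$

and the rank hypothesis makes $G(0,0)$ injective. Along the trajectory with $v=0$, adjoint solutions are constant. The covector $p$ annihilates $F$, so it has only $z$-components, which we again denote by $p$. Lemma 1 gives

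$$|pG(\tau,z)|\le C(|\tau|^{r+2}+|z|).\tag{15}$$

Now apply any polynomial $u$ of degree at most $r$ from $x_*$. If $v=O(t^{r+1})$, the state differs from the nominal one by $O(t^{r+2})$, so $v=u-u_*+O(t^{r+2})$. The coefficient of $t^{r+1}$ in $v$ is then the fixed vector $v_*=-u_*^{(r+1)}(0)/(r+1)!\ne0$. In every case, therefore,

$$v=v_jt^j+O(t^{j+1}),\qquad z=G(0,0)v_j\frac{t^{j+1}}{j+1}+O(t^{j+2}),$$

for some $j\le r+1$ and $v_j\ne0$. The remainders may depend on $u$.

Integrate $p\dot z=pGv$ using (15). The term containing $\tau$ contributes $O(t^{r+j+3})$, which is $o(t^{2j+2})$ if $j\le r$. If $j=r+1$, then $\tau=t+O(t^2)$ and $v_j=v_*$, so its leading coefficient has a bound independent of $u$. Consequently,

$$\limsup_{t\downarrow0}\frac{pz-M|z|^2}{t^{2j+2}}\le(C-cM)|v_j|^2,$$

with $c,C$ independent of $u$ and $M$. A large $M$ proves (a).

(b) By (a), we may assume $\operatorname{ind}(x_*)=2$. Choose $p\ne0$ annihilating $f$ and $g$ at $x_*$. Then $\eta^\top=pB_1$, evaluated at $x_*$ and $u=0$, is nonzero. Repeat the construction with $u_*(t)=\eta t$. By Lemma 1, near the origin,

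$$k(\tau,0)=\eta\tau,\qquad pG(\tau,z)=\eta^\top\tau+O(\tau^2+|z|).$$

Start at the boundary point $(-T/2,0)$ and apply any constant input. Its difference from the nominal input is $w(t)=v_0-\eta t$ for some $v_0$. For a small constant $\delta$, put

$$t_*=\min\{T,\delta/|v_0|\},\qquad N=|v_0|t_*,\qquad W=N+T^2,$$

with $t_*=T$ if $v_0=0$. Then $\int_0^{t_*}|w|\le CW$. By Gronwall's inequality, on $[0,t_*]$ the state is $(t-T/2,0)+O(W)$, and $v=w+O(W)$. These estimates are uniform in $v_0$. Integration gives

$$\begin{aligned}z(t_*)&=G(0,0)v_0t_*+O\big(T^2+(T+W)W\big),\\pz(t_*)&=I+O(W^2),\qquad I=\int_0^{t_*}(t-T/2)\,\eta^\top w\,dt.\end{aligned}$$

Fix $\delta$ so small that $|z(t_*)|^2\ge cN^2-CT^4$ for small $T$. Then fix $M$ so large that

$$pz(t_*)-M|z(t_*)|^2\le I-N^2+CT^4.$$

If $t_*=T$, then $I=-|\eta|^2T^3/12$. If $t_*<T$, then $N=\delta$ and $I=O(T)$. In both cases the right side is negative for all small $T$, uniformly in the input. Hence no constant input is safe from this state for time $T$. ∎

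If $m\le n-2$, the index is at least two everywhere. Part (b) then applies to every smoothly stabilizable system for which $[f,g]$ has full column rank somewhere. The boundary assumption of [1] therefore cannot simply be deleted.

### B. Feedback Linearizable Systems

For linearizable systems, part (b) extends to every order. We arrange for $\mathcal L_gh$ to follow a Legendre polynomial, to which every output of the hold is orthogonal.

**Theorem 4** *(No Minimum Inter-Event Time at Order $\nu-2$).* Let (2) be globally feedback linearizable with controllability index $\nu\ge2$. There is a regular set with a smooth safeguarding controller that no hold of order $\nu-2$ with a minimum inter-event time keeps safe.

*Proof.* By Brunovský's theorem [17], the system is feedback equivalent to $m$ chains of integrators, the longest of length $\nu$. Each chain is equivalent to any controllable single-input linear system of the same dimension. We may therefore write

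$$\dot z=Sz+Bv,\qquad v=\Gamma(z)(u-k_0(z)),$$

with $m$ decoupled blocks and $S$ skew-symmetric. We take the first block to be

$$\dot z_1=z_2,\qquad\dot z_j=z_{j+1}-z_{j-1}\quad(1<j<\nu),\qquad\dot z_\nu=v_1-z_{\nu-1}.$$

*Step 1: the set.* For $M\ge1$, define

$$E(z)=\tfrac12(M^2z_2^2-Mz_2)z_\nu^2,\qquad V=\tfrac12|z|^2+E,\qquad\mathcal C=\{V\le\tfrac12\}.$$

Let $\omega_0=1-Mz_2+M^2z_2^2\ge\frac34$ and $\omega_1=1-\frac32Mz_2+2M^2z_2^2>0$. Then $V\ge\frac38|z|^2$, so $\mathcal C\subset\{|z|\le2\}$ for every $M$. Also, $V'(z)z=\sum_{j\ne\nu}z_j^2+\omega_1z_\nu^2$, so $\mathcal C$ is regular.

We have $V'(z)Sz=z_\nu a(z)$ for a polynomial $a$. Moreover, $\partial V/\partial z_\nu=\omega z_\nu$, where $\omega=\omega_0$ if $\nu>2$ and $\omega=\omega_1$ if $\nu=2$. The smooth feedback $v_1=-a/\omega$, with the other components of $v$ zero, conserves $V$ and thus safeguards $\mathcal C$.

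Below, $T$ is small depending on $M$. Constants depend on $M$ only when it appears as a subscript.

*Step 2: the initial state.* Let $P$ be the Legendre polynomial of degree $\nu-1$ on $[0,1]$, scaled so that $P^{(\nu-1)}=1$. It is orthogonal to all polynomials of lower degree, and satisfies $P(1)^2=P(0)^2>0$ and $P^{(\nu-2)}(s)=s-\frac12$.

Set $z_j(0)=(-T)^{j-1}P^{(\nu-j)}(0)$ for $2\le j\le\nu$, and set the other blocks to zero. Choose $z_1(0)=1+O(T^2)$ so that $V(z(0))=\frac12$.

Let $\bar z(t)=e^{St}z(0)$. The functions $X_j(s)=\bar z_j(Ts)/T^{j-1}$ satisfy $X_j'=-X_{j-1}+T^2X_{j+1}$, with $X_0=X_{\nu+1}=0$. Hence, for $s\in[0,1]$ and $1\le j\le\nu$,

$$\bar z_j(Ts)=(-T)^{j-1}\big(P^{(\nu-j)}(s)+O(T^2)\big).\tag{16}$$

In particular,

$$E(\bar z(T))-E(z(0))\ge\tfrac12MP(0)^2T^{2\nu-1}-C_MT^{2\nu}.\tag{17}$$

*Step 3: a safe trajectory stays close to $\bar z$.* Suppose a polynomial $u$ of degree at most $\nu-2$ keeps $z$ in $\mathcal C$ on $[0,T]$. The difference $d=z-\bar z$ satisfies $\dot d=Sd+Bv$. Skew-symmetry gives $\frac d{dt}(\bar z^\top d)=\bar z_\nu v_1$, so

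$$0\ge V(z(t))-V(z(0))=\int_0^t\bar z_\nu v_1+\tfrac12|d(t)|^2+E(z(t))-E(z(0)).\tag{18}$$

By Taylor's theorem, $u-k_0(\bar z)=\pi+O(T^{\nu-1})$ on $[0,T]$. Here $\pi$ is a polynomial of degree at most $\nu-2$, and the remainder does not depend on $u$.

Let $t_*\le T$ be maximal such that $|d|\le\sqrt T$ on $[0,t_*]$. Put $D=\max_{[0,t_*]}|d|$ and $W=\int_0^{t_*}|\pi|$. Let $\Gamma_0$ be the value of $\Gamma$ at the first coordinate vector $e_1$. Then

$$\int_0^{t_*}|v-\Gamma_0\pi|\le C\big((T+D)W+T^\nu+TD\big).\tag{19}$$

The matrix $B\Gamma_0$ is injective. Integrating $\dot d=Sd+Bv$ and using (1) and (19), we obtain $W\le C(D+T^\nu)+C\sqrt T\,W$. Hence both $W$ and $\int_0^{t_*}|v|$ are at most $C(D+T^\nu)$.

Evaluating (18) at a time where $|d|=D$ gives

$$\tfrac12D^2\le CT^{\nu-1}(D+T^\nu)+C_M\sqrt T\,(T^{2\nu-2}+D^2).$$

For small $T$, it follows that $D\le CT^{\nu-1}<\sqrt T$. Thus $t_*=T$ and $W\le CT^{\nu-1}$.

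*Step 4: contradiction.* The right side of (19) is now $O(T^\nu)$. By (16) and the orthogonality of $P$,

$$\Big|\int_0^T\bar z_\nu v_1\Big|\le CT^{\nu+1}W+CT^{\nu-1}T^\nu\le CT^{2\nu-1}.$$

On the segment from $\bar z(T)$ to $z(T)$, we have $|z_2|\le CT$ and $|z_\nu|\le CT^{\nu-1}$, and hence $|E'|\le C_MT^\nu$. Therefore

$$\tfrac12|d(T)|^2+E(z(T))-E(\bar z(T))\ge-C_MT^{2\nu}.$$

Combining these bounds with (17) and (18) gives

$$0\ge\big(\tfrac12MP(0)^2-C\big)T^{2\nu-1}-C_MT^{2\nu}.$$

Fix $M$ so that the first coefficient is positive. The inequality then fails for every small $T$, so no such input $u$ exists. ∎

### C. Classification of Holds

We can now combine the upper and lower bounds.

**Theorem 5** *(Order of Hold Needed for Violation-Free Safety).* Let (2) be globally feedback linearizable with controllability index $\nu$. Consider the regular sets that have a smooth safeguarding controller, and holds of order $r\ge0$.

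1. If $r\ge\nu-1$, every such set is kept safe by a periodic hold, for every sufficiently small period.
2. If $r=\nu-2$, every such set is kept safe by a self-triggered hold with $t_{i+2}-t_i\ge T$ for some $T>0$. Some such set is not kept safe by any hold with a minimum inter-event time.
3. If $r\le\nu-3$, some such set is not kept safe by any hold.

*Proof.* Since $\operatorname{ind}\le\nu$ everywhere, Assumption 1 holds for every such set. Items 1 and 2 follow from Theorems 1, 2 and 4.

For item 3, Assumption 2 holds by pole placement. Use the coordinates of Theorem 4 and the point $z=e_1$. Since $\nu\ge3$, the drift $Se_1=-e_2$ is not in $\operatorname{im}B$, so $[f,g]$ has rank $m+1$ there. The row $e_1^\top$ annihilates $Se_1$ and $S^jB$ for $j\le\nu-2$. The index at this point is thus $\nu\ge r+3$, and Theorem 3(a) applies. ∎

## VI. Application to Mechanical Systems

Consider a smooth, fully actuated Euler–Lagrange system on a Euclidean configuration space,

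$$D(q)\ddot q+N(q,\dot q)\dot q+G(q)=u,$$

with positive definite inertia $D$. It is globally feedback linearizable with $\nu=2$. Theorems 1 and 2 therefore apply to every regular set and every locally Lipschitz safeguarding controller. This includes quadratic-program safety filters whenever they are locally Lipschitz.

As an example, take a regular set $\{h_0\ge0\}$ of configurations and the energy-based barrier (cf. [18])

$$h(q,\dot q)=h_0(q)-\tfrac12\dot q^\top D(q)\dot q.$$

The set $\{h\ge0\}$ is regular and is safeguarded by $k=G+h_0'^\top$. Here $y=-\dot q$. At boundary states with zero velocity, $\dot h=0$ for every input. Thus neither the authority assumption of [1] nor the strict inequality of [10] can hold.

Let $a_i$ be the acceleration that the nominal controller produces at the sample $x_i$. The periodic design (10) becomes the ramp

$$u(t_i+s)=k(x_i)-\frac{\gamma\,(\dot q_i+a_is)}{\varepsilon+|\dot q_i|}.$$

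The design (11)–(12) becomes a zero-order hold:

- If $h(x_i)\ge\beta|\dot q_i|^2$, hold $u=k(x_i)-\varepsilon a_i$ for time $T$.
- Otherwise, hold $u=k(x_i)-b\,\dot q_i/|\dot q_i|$ for time $\min\{T,\theta|\dot q_i|\}$.

With constants chosen as in the respective theorems, each design keeps the original set invariant.

Adding a first-order lag to each actuator raises the index to three. A guarantee for all smoothly safeguarded regular sets then requires a quadratic hold under periodic sampling, or a ramp under triggered sampling. A zero-order hold no longer suffices.

## VII. Conclusion

For globally feedback linearizable systems, the controllability index determines the order of hold needed to preserve every compact, smoothly safeguarded set with smooth boundary. The order is $\nu-1$ under periodic sampling and $\nu-2$ under state-dependent sampling. The positive results extend to general systems under a rank condition that allows $\mathcal L_gh$ to vanish on the boundary.

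The analysis assumes exact models and measurements, and it does not provide numerical values for the design constants. Sets with corners are not covered. For systems that are not linearizable, we have not determined the exact periodic threshold for holds of positive order.
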